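# LazyDial: How Often Must a Cascade Turn the Fidelity Dial?

Claude

*Autonomous unpublished manuscript*

## Abstract

After every score, a cascade with tunable evaluation fidelity may reconsider which model to call next and how carefully to judge it. We ask how often it has to. To keep a $1-\varepsilon$ fraction of the optimal net utility, $(e+o(1))\ln(1/\varepsilon)$ changes of plan suffice on every run, and $(1+o(1))\ln(1/\varepsilon)$ suffice on average. Both constants are optimal. The upper bounds hold for any number of models, score distributions and costs, and under budget, order or deadline constraints. They also cover adaptive ProbeMax, where earlier structural results give bounds polynomial in $1/\varepsilon$. The proof rests on a monotonicity property: along every run of an optimal policy, the probability of keeping the current best response never decreases. Gaussian judges already require $\Omega(\log(1/\varepsilon))$ changes. A cascade that returns two responses can require polynomially many.

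## 1 Introduction

An LLM cascade calls candidate models one at a time, scores each response, and stops when further search is not worth its price. Huang, Liu and Shan [1] add a dial to this process: each response can be judged at a chosen *fidelity*, and less noise costs more. Their policy sets the dial afresh before every probe, and their experiments compare it with policies that never move the dial.

We study the range between these extremes. A *plan* is a list of models, each with a preset fidelity. The cascade follows its plan and watches the scores. At any time it may stop, or *re-plan* by writing a new list. The number of re-plans measures how much of the controller's adaptivity is really used. *How many re-plans does near-optimal search need?*

Three obstacles arise. **First**, the optimal policy has no known closed form. In particular, the index rule of [1, Theorem 4.1] is not optimal in general (Example 4.1). **Second**, each improvement of the best score can change all later decisions, and there can be as many improvements as models. **Third**, utility is reward minus cost, so a small relative change in either can erase it.

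Earlier results cover the two ends of the question. Fixing all fidelities in advance keeps a $1-1/e$ fraction of the optimum [5]. Rounding the scores gives near-optimal policies with $\mathrm{poly}(1/\varepsilon)$ stages [11, 12]. We determine the tradeoff up to a polynomial factor in the loss.

- We show that the *retention probability* of an optimal policy grows along every run, at a rate set by the chance of an improvement (Theorem 4.3).
- We construct `LazyDial`, which loses at most a $3e^{-r/e}$ fraction of the optimum with $r$ re-plans (Theorem 6.3).
- We give instances with two fidelities on which the loss is $\Omega(r^{-17}e^{-r/e})$, even if reordering the models is free (Theorem 7.1).
- We show that the answer is $\Theta(\log(1/\varepsilon))$ for the Gaussian judges of [1], and $\Omega(\varepsilon^{-1/5})$ when two responses are returned (Theorems 7.2 and 7.3).

## 2 Related Work

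**Search with a choice of inspection.** Weitzman's rule [2, 3] uses a single plan. Once an arm offers several actions, index rules are optimal only under extra conditions [4], and general results give constant-factor approximations [5, 6]. When the only choice is whether to inspect, an optimal policy has two phases, the first of which ignores low values [7–9]. Our first plan is an approximate version of that phase for arbitrary menus. The exact two-phase structure fails for two selections [10]. Theorem 7.3 gives a quantitative separation of the same kind.

**Limited adaptivity.** Our plans are the rounds of the permutation model, which has been studied for stochastic covering [13, 14]. For maximization, the closest results are the block-adaptive policies of Fu, Li and Xu [11] and Segev and Singla [12]. For ProbeMax these use $O(\varepsilon^{-3})$ blocks on each path, and each block is a plan. Blocks have further properties that support approximation schemes, which we do not pursue. Batched search [17] differs in that a batch cannot be interrupted.

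**Simulated paths.** Following a randomly simulated path of the optimal decision tree is a standard way to bound adaptivity gaps, at the loss of a constant factor [15, 16]. We use this idea only while the simulated scores are unlikely to be returned.

**Selection with several choices.** Allowing $r$ choices makes secretary and prophet problems much easier [18, 19]. The rate $e^{-r/e+o(r)}$ appears in the oracle-augmented prophet inequality of Har-Peled, Harb and Livanos [20], and our constant comes from the same Poisson tail. In those problems the sequence of distributions is fixed. Here the benchmark chooses it in response to the scores, and Theorem 4.3 is what controls this feedback.

## 3 Problem Formulation

**Observation model.** There are $K$ arms and a finite fidelity grid $\mathcal A\subset[0,1]$. A *probe* $a=(i,\alpha)$ costs $c(a)=c_i^{\rm g}+c^{\rm e}(\alpha)\ge0$. It returns a *score* $X(a)$, the posterior mean of the quality $Q_i$ of response $i$. Scores are integrable, have known laws, and are independent across arms. Each arm is probed at most once.

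In the *Gaussian model* of [1], with utility scale $\lambda=1$, we have $Q_i\sim\mathcal N(\mu_i,\kappa_i^2)$. The judge adds Gaussian noise of variance $\sigma_i^2(\alpha)$, which is nonincreasing in $\alpha$. Thus

$$X(i,\alpha)\sim\mathcal N\!\left(\mu_i,\ \frac{\kappa_i^4}{\kappa_i^2+\sigma_i^2(\alpha)}\right).$$

**Feasible searches.** The sequence of probes must lie in a given family that is closed under deleting entries. The default is no constraint. Other examples are a budget, deadlines, and a prescribed order in which arms may be skipped. ProbeMax is the case of one fidelity, zero costs and a limit on the number of probes.

**Utility.** The *baseline* $z$ is the best score so far. It starts at $0$, the value of abstaining. (Section 6.2 treats the convention $z_0=-\infty$ of [1].) A *record* is a score strictly above the baseline. The value $W(\pi)$ of a policy is its expected final baseline minus its expected cost. After the probe sequence $P$, the optimal value is

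$$W(z,P)=\max\Big\{z,\ \max_{a:\,Pa\text{ feasible}}\ \mathbb E\,W(\max\{z,X(a)\},Pa)-c(a)\Big\}.\tag{1}$$

Let $W^*=W(0,\emptyset)$. Let $\pi^*$ attain (1), with ties broken in a fixed order.

**Definition 3.1 (Re-plans and re-tunes).** A policy with $r$ *re-plans* executes a list of probes in order. It sees every score and may stop at any time. At most $r$ times, it may replace the rest of its list.

A policy with $r$ *re-tunes* holds one fidelity for each arm and must probe at the held fidelities. It chooses arms and stops with full adaptivity. At most $r$ times, it may replace the whole fidelity vector.

A policy with $r$ re-plans needs at most $r$ re-tunes. We prove upper bounds for re-plans and lower bounds for re-tunes, so every result holds for both measures.

## 4 Structure of the Oracle Policy

**The index rule.** Let $V_i(z,\alpha)=\mathbb E(X(i,\alpha)-z)^+-c(i,\alpha)$. The rule of [1] orders arms by the root $\xi_i$ of $\max_\alpha V_i(\cdot,\alpha)$ and uses a fidelity maximizing $V_i(z,\cdot)$. This choice of fidelity ignores the arms still to come.

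**Example 4.1.** Let $\mathcal A=\{0,1\}$, $c_i^{\rm g}=0.001$ and $c^{\rm e}(\alpha)=0.35\alpha$. Arm 1 has score $\mathcal N(0,1)$ at fidelity 0 and $\mathcal N(0,4)$ at fidelity 1. Arm 2 has Gaussian scores with mean 1 and standard deviation at most $0.01$.

Here $\xi_1>2>\xi_2$ and $V_1(0,1)>0.44>V_1(0,0)$. From baseline 0 the rule therefore starts with $(1,1)$, and it earns at most $\mathbb E\max\{X(1,1),1\}+0.01-0.35<1.06$. Probing both arms at fidelity 0 earns at least $\mathbb E\max\{X(1,0),1\}-0.002>1.08$.

We therefore work directly with $\pi^*$.

**Retention probability.** Let $g(z,P)$ be the probability that $\pi^*$, started at $(z,P)$, sees no further record. Then $g=1$ where $\pi^*$ stops. Where it probes $a$,

$$g(z,P)=\Pr[X(a)\le z]\;g(z,Pa).\tag{2}$$

**Lemma 4.2 (Value Bounds).** *For all $y,z\ge0$ and feasible $P$:*

*(i) $W(z,P)-z\le W(0,P)\le W^*$.*

*(ii) $W(y,P)\ge W(z,P)+g(z,P)(y-z)$.*

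Part (ii) is the familiar envelope property of an outside option, as in [4]. Combined with (2), it constrains every run.

**Theorem 4.3 (Monotone Retention).** *The function $g(\cdot,P)$ is nondecreasing. If $\pi^*$ probes $a$ at $(z,P)$, then for every score $x$,*

$$g(z,P)\le \Pr[X(a)\le z]\;g(\max\{z,x\},Pa).$$

Appendix A.1 proves both statements. Iterating the theorem shows that, on any run from $(z,P)$, the one-step probabilities of no record have product at least $g(z,P)$. So the run without records is the one most exposed to them.

## 5 `LazyDial` for Search with Few Re-plans

Fix $\theta\in(0,1)$. Call a state *live* if $g\ge\theta$, and *dormant* otherwise. The oracle never stops at a dormant state, and a live state has only live successors.

In a dormant state the baseline will probably be discarded, so `LazyDial` replaces it with a value simulated in advance. In a live state few records remain, so `LazyDial` can afford to react to each one.

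> **Algorithm 1** `LazyDial`$(\theta,r)$, for $1\le r\le\infty$
>
> If $(0,\emptyset)$ is live, start at Phase 3 from that state.
>
> **Phase 1: rehearsal.** Set $\tilde z_0=0$ and $P_0=\emptyset$. For $t=1,2,\dots$:
> 1. Let $a_t=\pi^*(\tilde z_{t-1},P_{t-1})$ and $P_t=P_{t-1}a_t$.
> 2. Let $B_t=\{x:(\max\{\tilde z_{t-1},x\},P_t)\text{ is live}\}$.
> 3. If $\Pr[X(a_t)\in B_t]=1$, set $L=t$ and end the phase.
> 4. Otherwise simulate $\tilde x_t$ from the law of $X(a_t)$ conditioned to avoid $B_t$, and set $\tilde z_t=\max\{\tilde z_{t-1},\tilde x_t\}$.
>
> **Phase 2: first plan.** Execute $a_1,\dots,a_L$ until the first time $\tau$ at which the real score $X_\tau$ lies in $B_\tau$. Set the *working baseline* to $\max\{\tilde z_{\tau-1},X_\tau\}$.
>
> **Phase 3: tracking.** Follow $\pi^*$ from the working baseline, updating it with real scores. Stop when $\pi^*$ stops or at the $r$-th record of this phase. Return the best real response, or abstain if that is better.

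Phase 1 makes no real probes. Each $B_t$ is upward closed by Theorem 4.3, so Phase 2 only compares scores with preset thresholds.

Between records, $\pi^*$ follows a fixed list. The algorithm thus re-plans once on entering Phase 3 and once after each of the first $r-1$ records. This gives at most $r$ re-plans.

## 6 Theoretical Analysis

**Analysis roadmap.** There are two sources of loss. Phase 3 may run out of re-plans (Lemma 6.1), or the final working baseline may be a simulated score (Lemma 6.2). Theorem 6.3 balances the two.

### 6.1 Record counts and simulation error

**Lemma 6.1 (Few Records).** *From a live state, the number $N$ of further records under $\pi^*$ satisfies $\mathbb E N\le\ln(1/\theta)$ and $\Pr[N\ge r]\le e^{-r}\theta^{-(e-1)}$.*

Define the *working scores* to be $\tilde x_1,\dots,\tilde x_{\tau-1},X_\tau,X_{\tau+1},\dots$.

**Lemma 6.2 (Faithful Rehearsal).** *(i) For $r=\infty$, the probes and working scores have the law of a run of $\pi^*$. (ii) For every $r\ge1$, the expected final working baseline exceeds the expected returned score by at most $\frac{\theta}{1-\theta}W^*$.*

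Appendices A.2 and A.3 contain the proofs. Part (i) shows that the rehearsal leaves the law of the cost unchanged, which removes the difficulty caused by the mixed sign of utility.

### 6.2 Re-planning bound

**Theorem 6.3 (Re-planning Bound).** *On every instance:*

*(i) For each $r\ge1$, some deterministic policy with $r$ re-plans has value at least $(1-3e^{-r/e})W^*$.*

*(ii) For each $\varepsilon>0$, some policy has value at least $(1-\varepsilon)W^*$ and makes at most $1+\ln(1+1/\varepsilon)$ re-plans in expectation.*

*Proof.* First credit `LazyDial` with its working baseline. For $r=\infty$ it then earns exactly $W^*$, by Lemma 6.2(i). Stopping early at a state $(z,P)$ forfeits $W(z,P)-z\le W^*$. Lemmas 6.1 and 6.2(ii) therefore give

$$W^*-W(\texttt{LazyDial})\le\Big(e^{-r}\theta^{-(e-1)}+\frac{\theta}{1-\theta}\Big)W^*.$$

For (i), take $\theta=e^{-r/e}$. If $\theta\le1/2$, the bracket equals $\theta+\theta/(1-\theta)\le3\theta$. Fixing a rehearsal that is at least as good as the average makes the policy deterministic. If $\theta>1/2$, stopping at once suffices.

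For (ii), take $r=\infty$ and $\theta=\varepsilon/(1+\varepsilon)$. There are at most $1+N$ re-plans. ∎

**Policy size.** Suppose each probe has at most $d$ possible scores. A plan can then be left in at most $Kd$ ways. Hence some $(1-\varepsilon)$-optimal policy is a tree of $(Kd)^{O(\log(1/\varepsilon))}$ plans. This size is quasi-polynomial even at inverse-polynomial accuracy.

**No abstention.** If $z_0=-\infty$, make the oracle's first probe $a$. Then apply the theorem to the remaining problem, with all scores shifted by $-X(a)$. With $r+1$ re-plans the loss is at most $3e^{-r/e}\,(W^*+c(a)-\mathbb EX(a))$. In [1], means are nonnegative and costs are at most $c_{\max}$, so this is at most $3e^{-r/e}(W^*+c_{\max})$.

**Discussion and limitations.** The theorem bounds adaptivity and makes no general claim about running time, since `LazyDial` needs $\pi^*$ and $g$. For a prescribed order and finitely supported scores, (1) and (2) compute both in polynomial time. For $r\le5$ and no constraints, the guarantee of [5] is better than ours. We assume known score laws and do not address learning them.

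## 7 Lower Bounds

We examine three questions. **(Q1)** Are the constants in Theorem 6.3 optimal? **(Q2)** Do Gaussian judges need fewer changes? **(Q3)** Does the bound survive if two responses are returned? Below, $c>0$ denotes an absolute constant.

**Optimal constants (Q1).**

**Theorem 7.1 (Sharpness).** *Consider unconstrained instances with two fidelities, where the expensive judge is exact and the cheap judge sometimes gives no verdict.*

*(i) For each $r\ge1$, there is an instance on which every policy with $r$ re-tunes loses at least $c\,r^{-17}e^{-r/e}\,W^*$.*

*(ii) For each small $\varepsilon$, there is an instance on which every $(1-\varepsilon)$-optimal policy makes at least $\ln(1/\varepsilon)-O(\log\log(1/\varepsilon))$ re-tunes in expectation.*

*Proof sketch.* Generation costs force the order of the arms, and each arm sets a record with a small probability. The right fidelity for an arm depends on whether its predecessor set a record. A wrong fidelity costs an amount proportional to the probability that no record follows. The policy must therefore spend its re-tunes as if it were trying to catch the last record. Appendix B gives the full proof.

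Let $R(\varepsilon)$ be the least number of re-plans that secures $(1-\varepsilon)W^*$ on every instance. Theorems 6.3 and 7.1 give

$$e\ln\frac1\varepsilon-O\Big(\log\log\frac1\varepsilon\Big)\ \le\ R(\varepsilon)\ \le\ \Big\lceil e\ln\frac3\varepsilon\Big\rceil .$$

**Gaussian judges (Q2).**

**Theorem 7.2 (Gaussian Lower Bound).** *For each $r\ge0$, there is an unconstrained Gaussian instance with $r+3$ arms, Lipschitz noise curves and $c^{\rm e}(\alpha)=\alpha$ on which every policy with $r$ re-tunes loses at least $10^{-14(r+3)}W^*$.*

Appendix C gives the proof. The Gaussian answer is thus $\Theta(\log(1/\varepsilon))$. We do not determine its leading constant, and the instance uses geometrically growing $\kappa_i$.

**Two responses (Q3).** Now let the reward be the sum of the two best scores, starting from $(0,0)$.

**Theorem 7.3 (Two Responses).** *For each $r\ge6$, there is an instance with two fidelities and a prescribed order on which every policy with $r$ re-tunes loses at least $c\,r^{-5}W^*$.*

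Appendix D gives the proof. Theorem 6.3 covers prescribed orders, so the exponential separation is due to the second response.

## 8 Conclusion

A cascade that returns one response needs only logarithmically many changes of plan, however many models and fidelities it has. Early scores can be simulated because they are unlikely to be returned, and late records are few because retention only grows. The Gaussian leading constant and the exact exponent for two responses remain open.

## A Supplementary for Sections 4 and 6

### A.1 Proofs of Lemma 4.2 and Theorem 4.3

Let $M$ be the largest new score seen by $\pi^*$ from $(z,P)$, with $M=-\infty$ if it stops at once. A policy started at any other baseline can make exactly the same probes.

For (i), imitate from baseline 0 and use $\max\{z,M\}\le z+\max\{0,M\}$. This gives the first inequality. The second holds because every feasible continuation of $P$ is itself feasible.

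For (ii), imitate from baseline $y$. We have $\Pr[M\le z]=g(z,P)$ and

$$\max\{y,M\}\ge\max\{z,M\}+(y-z)\mathbf 1\{M\le z\}.$$

Taking expectations proves (ii).

Adding (ii) to its version with $y$ and $z$ exchanged gives $(g(y,P)-g(z,P))(y-z)\ge0$. So $g(\cdot,P)$ is nondecreasing. Substituting $g(z,Pa)\le g(\max\{z,x\},Pa)$ into (2) proves Theorem 4.3. ∎

### A.2 Proof of Lemma 6.1

We show by backward induction that a state with retention $g>0$ satisfies

$$\mathbb EN\le\ln(1/g),\qquad \mathbb E e^N\le g^{-(e-1)}.$$

Both bounds hold where $\pi^*$ stops. Otherwise let $F=\Pr[X(a)\le z]$, which is positive by (2). By Theorem 4.3, every successor has retention at least $g/F$. Using $1-F\le\ln(1/F)$, we obtain

$$\mathbb EN\le(1-F)+\ln(F/g)\le\ln(1/g),$$

$$\mathbb Ee^N\le\big(1+(e-1)(1-F)\big)(F/g)^{e-1}\le e^{(e-1)(1-F)}(F/g)^{e-1}\le g^{-(e-1)}.$$

Markov's inequality gives the tail bound. ∎

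### A.3 Proof of Lemma 6.2

Both parts are immediate if $(0,\emptyset)$ is live, so assume it is dormant.

(i) Reveal each $\tilde x_t$ only at step $t$ of Phase 2. Condition on the past and on $\tau\ge t$. The working state is $(\tilde z_{t-1},P_{t-1})$, and $a_t$ is the oracle's action there. The next working score is $X_t$ if $X_t\in B_t$. Otherwise it is a fresh draw from the same law conditioned to avoid $B_t$. This mixture is exactly the law of $X(a_t)$. Phase 3 follows $\pi^*$ by definition.

(ii) The final working baseline is a real score unless $X_\tau\le\tilde z_{\tau-1}$ and Phase 3 has no record. Call this exceptional event $E$, and condition on the whole rehearsal.

Suppose $\tau<L$. Then $(\tilde z_\tau,P_\tau)$ is dormant, and by monotonicity so is $(\tilde z_{\tau-1},P_\tau)$. Hence $X_\tau\in B_\tau$ forces $X_\tau>\tilde z_{\tau-1}$. So $E$ requires $\tau=L$.

The event $\tau=L$ depends only on $X_1,\dots,X_{L-1}$. Given this event, (2) shows that $E$ has probability $g(\tilde z_{L-1},P_{L-1})<\theta$.

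On $E$ the shortfall is at most $z=\tilde z_{L-1}$. Lemma 4.2 with $y=0$ gives

$$W^*\ge W(0,P_{L-1})\ge W(z,P_{L-1})-\theta z\ge(1-\theta)z .$$

The expected shortfall is therefore at most $\theta W^*/(1-\theta)$. ∎

## B Proof of Theorem 7.1

All three lower bounds use the following accounting. The *gap* of an action is the optimal value of the current state minus the value of taking that action and then continuing optimally. Gaps are nonnegative. By telescoping, the loss of a policy is the expected sum of its gaps. We treat deterministic policies, and average the resulting inequalities over the seed of a randomized one.

### B.1 The instance

Let $m=r+1$, $n=m^2$ and $K=n+1$. Set

$$q=\frac1{em},\qquad p=\frac1{K^2},\qquad \eta=\frac{p^2}{2K^2},\qquad v_k=\frac kK,\qquad \xi_k=3-\frac kK .$$

The quality $Q_k$ equals 4 with probability $p$. Otherwise it equals $v_k$ with probability $q$ and $-1$ with probability $1-q$. Thus $\mathbb EQ_k<0$. The costs are $c_k^{\rm g}=p(4-\xi_k)$, $c^{\rm e}(0)=0$ and $c^{\rm e}(1)=\eta$.

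Fidelity 1 reveals $Q_k$. Fidelity 0 does the same, except that with an independent probability $\delta_k$ it reveals nothing. The score is then $\mathbb EQ_k<0$.

We choose the $\delta_k$ backward. Let $W_k(z)$ be the optimal value when arms $k,\dots,K$ remain. Put $\rho=1-(1-p)(1-q)$ and

$$G_k(z)=\mathbb EW_{k+1}(\max\{z,Q_k\})-W_{k+1}(z).$$

On $[0,v_k]$, the function $G_k$ is a constant minus $\rho W_{k+1}$. We have $W_{k+1}(4)=4$. By (3) below, $0\le W_{k+1}\le3$ on $[0,1]$, whatever the $\delta_j$ are. Hence $p\le G_k\le4\rho$ on $[0,v_k]$. Define

$$\delta_k=\frac{2\eta}{G_k(v_{k-2})+G_k(v_{k-1})}\quad(k\ge2),\qquad\delta_1=\eta/p .$$

Then $\eta/(4\rho)\le\delta_k\le\eta/p\le p$.

### B.2 The cost of a mistake

**Wrong arm.** Compare with the instance in which fidelity 1 is free. That is an ordinary Pandora instance with $\mathbb E(Q_i-\xi_i)^+=c_i^{\rm g}$. By [2, 3], its optimal value on a set $S$ of arms is

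$$\mathbb E\max\Big\{z,\ \max_{i\in S}\min\{Q_i,\xi_i\}\Big\}.\tag{3}$$

No action is worth more in our instance than in this one. Our optimal value is at most $K\eta$ lower, because we can always pay for fidelity 1.

Let arms $k,\dots,K$ remain, let $z\in[0,1]$, and let $j>k$. Let $Z$ be the maximum in (3) with arm $j$ omitted. In the comparison instance, probing $j$ has gap

$$\mathbb E\max\{Z,\min\{Q_j,\xi_j\}\}-\mathbb E\max\{Z,Q_j\}+c_j^{\rm g}=p\,\mathbb E(Z-\xi_j)^+\ge p^2/K .$$

Stopping has gap at least $p(\xi_k-z)\ge p$. In our instance, both gaps are therefore at least $p^2/K-K\eta=K\eta$.

**Wrong fidelity.** For $k\ge2$, probing arm $k$ at fidelity 1 beats fidelity 0 by $\delta_kG_k(z)-\eta$. This is at least $\Delta_k$ for $z\le v_{k-2}$ and equals $-\Delta_k$ for $z=v_{k-1}$, where

$$\Delta_k=\tfrac12\delta_k\rho\,\big(W_{k+1}(v_{k-1})-W_{k+1}(v_{k-2})\big)\ge\frac{\eta}{8K}(1-\rho)^{K-k}.$$

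The inequality uses Lemma 4.2(ii), since retention with $K-k$ arms left is at least $(1-\rho)^{K-k}$.

Call step $k$ *correct* if it probes arm $k$ and, for $k\ge2$, uses the better fidelity. Since $(1-p)^K\ge1/2$, a first mistake at step $k$ has gap at least

$$\gamma(1-q)^{K-k},\qquad\gamma=\frac1{32K^7}.\tag{4}$$

### B.3 Forcing a mistake

Draw all qualities and no-verdict coins in advance. Condition on the event $\mathcal E$ that no quality equals 4 and no such coin fires. Then $\Pr[\mathcal E]\ge1-2/K$, and the indicators $H_t=\mathbf 1\{Q_t=v_t\}$ are independent Bernoulli$(q)$. After $t$ correct steps, the correct fidelity for arm $t+1$ is $1-H_t$.

For $t\le n$, let $b_t$ be the fidelity held for arm $t+1$ when arm $t$ is probed. Set $b_t=1$ if one of the first $t$ steps is a mistake. Then $b_t$ is determined by $H_1,\dots,H_{t-1}$. If $H_t=b_t$, a policy that has been correct so far must re-tune or err at step $t+1$.

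The event $H_t=b_t$ has conditional probability $q$ or $1-q$, hence at least $q$. Generate the process from independent uniform variables $U_t$, letting $H_t=b_t$ exactly when $U_t$ is at most this probability. Put $S_t=\sum_{s\le t}\mathbf 1\{U_s\le q\}$.

Let $\tau$ be the number of correct steps before the first mistake, with $\tau=\infty$ if all $K$ steps are correct. It is a stopping time for $(U_t)$. If $\tau=\infty$, the policy re-tunes at least $S_n$ times. For $j\le n$ we have $(1-q)^j\ge e^{-qj-q^2j}\ge\frac12e^{-qj}$. So (4) gives

$$W^*-W(\pi)\ge\frac\gamma4\,\mathbb E\big[e^{-q(n-\tau)};\ \tau\le n\big].\tag{5}$$

Here and below, probabilities involving $\tau$ and $S_t$ are conditional on $\mathcal E$.

**Proof of (i).** Note that $m/n=eq$. Let $A$ be the event that $S_n=m$ and $S_t\le eqt$ for all $t\le n$. Any binary sequence with sum $m$ has a cyclic shift in $A$: start just after a maximizer of $S_t-eqt$. This is the cycle lemma [21], and it gives $\Pr[A]\ge\Pr[S_n=m]/n$.

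The policy has only $m-1$ re-tunes, so $\tau\le n$ on $A$. On $A\cap\{\tau=t\}$ we have $S_n-S_t\ge eq(n-t)$. This last event is independent of $\{\tau=t\}$. By Markov's inequality, its probability is at most

$$e^{-eq(n-t)}\big(1+(e-1)q\big)^{n-t}\le e^{-q(n-t)}.$$

Summing over $t$ shows that the expectation in (5) is at least $\Pr[A]$.

Finally, $\binom nm\ge n^m/(2\,m!)$ and $m!\le e\sqrt m\,(m/e)^m$. Since $nq=m/e$,

$$\Pr[S_n=m]\ge\frac{(m/e)^m}{2\,m!}\cdot\frac{e^{-m/e}}2\ge\frac{e^{-m/e}}{4e\sqrt m}.$$

The loss is thus $\Omega(m^{-16.5}e^{-m/e})$, while $W^*\le3$.

**Proof of (ii).** Put $\varepsilon_m=\gamma e^{-m/e}/(12n)$. By (5), a $(1-\varepsilon_m)$-optimal policy has $\Pr[\tau\le n]\le1/n$. On $\mathcal E$ it re-tunes at least $S_n-n\mathbf 1\{\tau\le n\}$ times. Its expected number of re-tunes is therefore at least

$$(1-2/K)(m/e-1)\ge m/e-2 .$$

Take the largest $m$ with $\varepsilon_m\ge\varepsilon$, and use $\ln(1/\varepsilon_m)=m/e+O(\log m)$. ∎

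## C Proof of Theorem 7.2

### C.1 The instance

Let $K=r+3$ and $\delta=10^{-7K}$. Set

$$s_k=3^k,\qquad w_k=2^{k-K}s_k,\qquad\delta_k=2000^{k-K}\delta,\qquad\beta_k=\delta_kw_k,$$

so that $\beta_{k+1}=12000\beta_k$. Let $Y_k\sim\mathcal N(0,s_k^2)$ be independent. Put $Z_k=\max\{0,Y_1,\dots,Y_k\}$ and $\Gamma_k=Y_k\mathbf 1\{Y_k=Z_K\}\ge0$. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$D_k(z):=\mathbb E[\Gamma_k\mid Z_{k-1}=z]=w_k\int_{z/s_k}^\infty u\,\phi(u)\prod_{i=1}^{K-k}2\Phi(u/3^i)\,du .$$

The product lies in $[1,e^{u/2}]$, so $D_k\le2w_k$. Let $p_k=\frac12\big(D_k(s_k/3)+D_k(2s_k/3)\big)$. Since $\phi(1/3)-\phi(2/3)>1/20$,

$$D_k(z)-p_k\ge\frac{w_k}{40}\ \text{ for }z\le \frac{s_k}3,\qquad D_k(z)-p_k\le-\frac{w_k}{40}\ \text{ for }z\ge\frac{2s_k}3.\tag{6}$$

Put $\alpha_k=\delta_kp_k\in(0,1)$. Call $\ell_k(\alpha)=\min\{1,\alpha/\alpha_k\}$ the *level* of fidelity $\alpha$ on arm $k$. Take $\mu_k=0$, $\kappa_k=3s_k$, $c_k^{\rm g}=\delta^2$ and

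$$\sigma_k^2(\alpha)=\frac{\kappa_k^4}{s_k^2(1+\delta_k\ell_k(\alpha))^2}-\kappa_k^2 .$$

This curve is positive, nonincreasing and Lipschitz. Let $\mathcal A$ be any grid containing $0,\alpha_1,\dots,\alpha_K$. We may realize the score of arm $k$ at level $\ell_k$ as $(1+\delta_k\ell_k)Y_k$. A probe then reveals $Y_k$ at every level.

### C.2 Linearization

Set $\ell_k=0$ for unprobed arms, and define

$$J(\pi)=\sum_k\delta_k\,\mathbb E[\ell_k(\Gamma_k-p_k)],\qquad J^*=\sup_\pi J(\pi).$$

The levels can change the best arm only if two of the $Y_k$ are within a factor $1+\delta$. More precisely,

$$0\le\max\Big\{0,\max_k(1+\delta_k\ell_k)Y_k\Big\}-Z_K-\sum_k\delta_k\ell_k\Gamma_k\le\delta\sum_{j\ne k}Y_j^+\mathbf 1\{Y_j\le Y_k\le(1+\delta)Y_j\}.$$

For $y>0$ we have $\Pr[y\le Y_k\le(1+\delta)y]\le\delta\max_uu\phi(u)\le\delta/4$. The right side thus has mean at most $\delta^2K3^K$.

The evaluation cost of arm $k$ is at least $\delta_k\ell_kp_k$, with equality for $\alpha\le\alpha_k$. Hence every policy satisfies $W(\pi)\le\mathbb EZ_K+J(\pi)+\delta^2K3^K$. Probing all arms also gives $W^*\ge\mathbb EZ_K+J^*-K\delta^2$. Therefore

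$$W^*-W(\pi)\ge J^*-J(\pi)-10^{-13K}.\tag{7}$$

Extend $\pi$ so that, instead of stopping, it probes all remaining arms at fidelity 0. This preserves $J$ and uses at most $r+1=K-2$ re-tunes in total. From now on, gaps refer to the objective $J$.

### C.3 Forcing a mistake

Call the history before step $k$ *regular* if arms $1,\dots,k-1$ have been probed and $Z_{k-1}\le s_k$. Condition on such a history.

**Wrong fidelity.** The level of arm $k$ affects only the $k$-th term of $J$. By (6), a level at most $1/2$ has gap at least $\beta_k/80$ when $Z_{k-1}\le s_k/3$. The same holds for a level at least $1/2$ when $Z_{k-1}\ge2s_k/3$.

**Wrong arm.** Take any continuation that starts with an arm $j>k$ at level $\ell$. Put $\Delta=D_j(Z_{j-1})-p_j$, and modify the continuation as follows:

1. Probe arms $k,\dots,j-1$ at level 0.
2. Probe arm $j$ at level $\mathbf 1\{\Delta>0\}$.
3. Imitate the original continuation, reading stored values when it asks for arms below $j$.

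The terms of $J$ for arms below $k$ or above $j$ are unchanged. The terms for arms $k,\dots,j-1$ fall by at most $\sum_{i<j}2\beta_i\le\beta_j/4000$. Term $j$ rises by

$$\delta_j\big(\mathbb E\Delta^+-\ell\,\mathbb E\Delta\big)\ge\delta_j\min\{\mathbb E\Delta^+,\mathbb E\Delta^-\}.$$

Arm $j-1$ is still unprobed, so $\Pr[Z_{j-1}\ge2s_{j-1}]\ge\Phi(-2)\ge1/50$. By regularity, $\Pr[Z_{j-1}\le s_{j-1}]\ge1-\sum_{i\ge0}\Phi(-3^i)\ge1/2$. By (6), term $j$ rises by at least $\beta_j/2000$. Probing $j$ therefore has gap at least $\beta_j/4000$.

**An unfavorable run.** Suppose arm $k<K$ is probed at a regular history, and consider the level held for arm $k+1$. If it is at least $1/2$, call $Y_k\in[2s_k,3s_k]$ *unfavorable*. Otherwise call $Y_k\le s_k$ unfavorable. In both cases the event has probability at least $1/50$, keeps the history regular, and makes the held level wrong.

With probability at least $50^{-K}$, all such outcomes before the first mistake are unfavorable. Avoiding a mistake would then take $K-1$ re-tunes, so a mistake occurs. Hence

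$$J^*-J(\pi)\ge50^{-K}\beta_1/4000=3\delta\,(2\cdot10^5)^{-K}\ge3\cdot10^{-13K}.$$

Combine this with (7) and $W^*\le2\sum_k\mathbb EY_k^+\le2\cdot3^K$. ∎

## D Proof of Theorem 7.3

**The instance.** Let $K=4r+4\ge28$. Set

$$p=\frac1{16K^2},\qquad\nu=\frac p{4K},\qquad v_k=k\nu\le \frac p4,\qquad c^{\rm e}(0)=0,\qquad c^{\rm e}(1)=\frac p{16}.$$

Arms $1,\dots,K+1$ must be probed in increasing order, and any of them may be skipped. Arm $K+1$ has no generation cost. At either fidelity it scores 0 or 1 with equal probability.

Each arm $k\le K$ has generation cost $3p/4$. Its quality is 1 with probability $p$, and otherwise $v_k$ or $-1$ with equal probability. Fidelity 1 reveals the quality. Fidelity 0 does the same, except that it misreports a 1 as $-1$ with probability $\delta_k\le1/8$. The report $-1$ has a negative score.

Let $W_k(x,y)$ be the optimal value when the best two scores are $x\ge y\ge0$ and arms $k,\dots,K+1$ remain.

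**After a score of 1.** For $y\le p/4$ we have $W_k(1,y)=3/2+y/2$. Skipping to the last arm attains this value. By backward induction, probing an arm $k\le K$ earns at most $3/2+p/8+p/2-3p/4<3/2$.

**Before a score of 1.** For $x\le p/4$ we have $1/2\le W_k(x,y)\le1/2+Kp+p/2\le9/16$. Put

$$T_k(x,y)=W_{k+1}(1,x)-W_{k+1}(x,y)\ge15/16 .$$

Probing arm $k$ at fidelity 1 beats skipping it or stopping by at least $pT_k-3p/4-p/16\ge p/8$. Fidelity 1 beats fidelity 0 by exactly $\delta_kpT_k-p/16$.

**The best score determines the fidelity.** Let $k\le K/2$ and $x\le v_k$. From $(x,y)$, the optimal policy probes arms $k+1,\dots,K$ in turn until it sees a 1. Both $x$ and $y$ are displaced unless one of these arms has quality 1, or fewer than two have positive quality. Imitating this policy from $(0,0)$ gives

$$0\le W_{k+1}(x,y)-W_{k+1}(0,0)\le2K\nu\big(Kp+(K+1)2^{-K/2}\big)\le\nu/4 .$$

Working backward from $k=K$, define

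$$t_k=\frac32-W_{k+1}(0,0)+\frac{v_{k-1}}2-\frac{3\nu}8\in\Big[\frac12,2\Big],\qquad\delta_k=\frac1{16t_k}.$$

The advantage of fidelity 1 is then $\delta_kp(T_k-t_k)$. For $2\le k\le K/2$, we have $T_k\ge t_k+\nu/8$ when $x=v_{k-1}$, and $T_k\le t_k-\nu/8$ when $x\le v_{k-2}$. So fidelity 1 is correct exactly when arm $k-1$ scored $v_{k-1}$. A wrong fidelity, a skip or a stop has gap at least $p\nu/256$.

**Counting re-tunes.** With probability at least $1/2$, none of the first $K$ arms has quality 1. Given this, the correct fidelities for arms $2,\dots,K/2$ are $2r+1$ independent fair bits. Each is revealed only by the preceding probe.

Compare each bit with the fidelity held just before it is revealed, using fidelity 0 after a first mistake. The mismatches are again independent fair bits, so with probability $1/2$ there are at least $r+1$ of them. In that case a policy with $r$ re-tunes makes a mistake. Its loss is at least $p\nu/1024=\Omega(r^{-5})$, while $W^*\le2$. ∎
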